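# A Short Proof of the Awanou–Lai Convergence Rate for the Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a solvable saddle point system

$$\begin{pmatrix} A & L^T \\ L & 0 \end{pmatrix} \begin{pmatrix} c \\ \lambda \end{pmatrix} = \begin{pmatrix} F \\ G \end{pmatrix}, \tag{1}$$

where $L$ is a real $m\times n$ matrix of any rank, and the symmetric part of the real $n\times n$ matrix $A$ is positive semidefinite, and definite on the kernel of $L$. Awanou and Lai proved that, when both parameters of the augmented Lagrangian algorithm equal $1/\epsilon$, the error in each approximation of $c$ is at most $C\epsilon$ times the error in the preceding one. We give a short proof of their theorem, for all positive parameters and every initial multiplier. It consists of an exact formula for the error, in which the factor $\epsilon$ is explicit, and of the inequality that shows the algorithm to be well defined. The error is never split into components, and no bound on the multiplier is needed.

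*Key words:* Augmented Lagrangian algorithm, iterated penalty method, saddle point problems

*MSC:* 65F10

## 1 Introduction

Throughout, $(\cdot,\cdot)$ is the Euclidean inner product, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Fix a symmetric positive definite $m\times m$ matrix $M$ and put

$$B=L^TM^{-1}L,\qquad A_t=A+tB\quad (t\in\mathbb R).$$

Starting from any $\lambda^{(0)}\in\mathbb R^m$, the augmented Lagrangian algorithm with parameters $r,\rho>0$ produces $c^{(1)},\lambda^{(1)},c^{(2)},\lambda^{(2)},\dots$ by

$$\begin{cases} A_r c^{(l+1)}+L^T\lambda^{(l)}=F+rL^TM^{-1}G,\\ \lambda^{(l+1)}=\lambda^{(l)}+\rho M^{-1}(Lc^{(l+1)}-G).\end{cases} \tag{2}$$

Awanou and Lai [1] study (2) when the symmetric part of $A$ is *positive definite with respect to* $L$, that is,

$$(Ax,x)\ge 0\ \text{ for all }x,\qquad (Ax,x)>0\ \text{ if }Lx=0,\ x\neq0. \tag{3}$$

Their main result [1, Theorem 6] is that $\|c-c^{(l+1)}\|\le C(r,\rho)\|c-c^{(l)}\|$, and that for $r=\rho=1/\epsilon$

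$$\|c-c^{(l+1)}\|\le C\epsilon\,\|c-c^{(l)}\|, \tag{4}$$

with $C$ independent of $l$ and $\epsilon$. Here $l\ge1$, since (2) does not define $c^{(0)}$. They attribute the statement (4) to Gunzburger [6]. For the symmetric theory, see [4] and [5].

The proof in [1] splits the error along $\mathrm{Ker}(L)\oplus\mathrm{Im}(L^T)$. It bounds the two components by the error in the multiplier, uses the monotonicity of the latter for $\rho\le 2r$, and then bounds the multiplier error by the preceding error in $c$. The last step uses a compatibility condition on $\lambda^{(0)}$ and $M$.

The closest earlier argument, and the shortest that we know, is the analysis of the iterated penalty method by Brenner and Scott [2, Section 13.1], which can be adapted to (3). They eliminate the multiplier to get a recurrence for the errors, and observe that the errors lie in the $A$-orthogonal complement of $\mathrm{Ker}(L)$. They then prove, from the inf-sup condition and the coercivity of $A$ on the kernel, that the penalty term is coercive on this complement. An energy estimate finishes the proof. Farrell, Neilan, Parker and Scott [3, Lemmas 4.1 and 4.2] use the same recurrence and subspace. They derive the rate from stability estimates for the penalized system, which for large $r$ require only an inf-sup condition for $A$ on the kernel. Convergence for nonsymmetric, possibly singular, systems is also studied by Huang, Dai, Orban and Saunders [7].

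We keep the recurrence of [2] and [3], whose ingredients also appear in [1], but dispense with the stability analysis on subspaces on which all three proofs rest. The right-hand side of the recurrence lies in the range of $B$, and

$$A_r^{-1}B=\frac1r\,(I-A_r^{-1}A). \tag{5}$$

This familiar identity is only the definition of $A_r$ rearranged, but it already supplies the factor $1/r=\epsilon$. What remains is to bound $A_r^{-1}$, and the inequality that makes (2) solvable does so. Our contribution is this shortcut. We do not claim better constants than those of [3].

Section 2 contains two elementary solvability facts. Section 3 derives the error equations and, for completeness, proves convergence for $\rho<2r$. Section 4 proves the main theorem, without using that convergence result. Section 5 gives examples showing the limits of the statements.

## 2 Solvability

The first lemma shows that each step of (2) can be carried out.

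**Lemma 1** *Assume (3). Then $\gamma=\min_{\|x\|=1}(A_1x,x)$ is positive. For every $r>0$ the matrix $A_r$ is invertible, and*

$$(A_rx,x)\ge\gamma\min(1,r)\|x\|^2\quad\text{for all }x,\qquad \|A_r^{-1}\|\le\frac1{\gamma\min(1,r)}. \tag{6}$$

**Proof:** By (3), the numbers $(Ax,x)$ and $(Bx,x)=(M^{-1}Lx,Lx)$ are nonnegative and vanish together only for $x=0$. Hence $\gamma>0$ and $(A_rx,x)\ge\min(1,r)(A_1x,x)$, which gives the first inequality. By Cauchy–Schwarz, $\|A_rx\|\ge\gamma\min(1,r)\|x\|$, which gives the rest. □

Let $B^+$ be the pseudoinverse of the symmetric matrix $B$. It inverts $B$ on $\mathrm{Im}(B)$ and vanishes on $\mathrm{Ker}(B)$. The second lemma says that $Bz=L^Tq$ is solvable for every $q$.

**Lemma 2** $BB^+L^T=L^T$.

**Proof:** Since $(Bx,x)=(M^{-1}Lx,Lx)$, we have $\mathrm{Ker}(B)=\mathrm{Ker}(L)$. Taking orthogonal complements gives $\mathrm{Im}(B)=\mathrm{Im}(L^T)$, and $BB^+$ is the identity on this space. □

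## 3 Convergence

Let $(c,\lambda)$ be any solution of (1), and write $u^{(l)}=c^{(l)}-c$ and $p^{(l)}=\lambda^{(l)}-\lambda$. The pair $(c,\lambda)$ is a fixed point of (2), so subtraction gives, for $l\ge0$,

$$A_ru^{(l+1)}=-L^Tp^{(l)},\qquad p^{(l+1)}=p^{(l)}+\rho M^{-1}Lu^{(l+1)}. \tag{7}$$

These equations are all that Section 4 takes from this section. The next theorem is proved by the classical energy argument, cf. [4] and [1, Theorem 4].

**Theorem 3** *Assume (3), and let $(c,\lambda)$ solve (1). If $0<\rho<2r$, then $c^{(l)}\to c$ for every $\lambda^{(0)}$. The same holds for $\rho=2r$ if $(Ax,x)>0$ for all $x\ne0$.*

**Proof:** Write $\|q\|_M^2=(Mq,q)$ and $u=u^{(l+1)}$. By (7),

$$\|p^{(l)}\|_M^2-\|p^{(l+1)}\|_M^2=-2\rho(L^Tp^{(l)},u)-\rho^2(Bu,u)=2\rho\,(A_{r-\rho/2}\,u,u).$$

The quadratic form on the right is positive definite, by (6) if $\rho<2r$ and by assumption if $\rho=2r$. Summing over $l$ gives $\sum_{l\ge1}\|u^{(l)}\|^2<\infty$. □

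In [1, Theorem 4] the endpoint $\rho=2r$ is included under (3) alone. Section 5 shows that convergence can fail in that case.

## 4 Convergence Rate

The following is [1, Theorem 6], with explicit constants.

**Theorem 4** *Assume (3), let $M$ be symmetric positive definite, and let $(c,\lambda)$ solve (1). With $\gamma$ as in Lemma 1, put*

$$K=\max\Big(\frac{\|B\|}{\gamma},\ 1+\frac{\|A\|}{\gamma}\Big).$$

*For all $r,\rho>0$, all $\lambda^{(0)}\in\mathbb R^m$ and all $l\ge1$, the iterates of (2) satisfy*

$$\|c-c^{(l+1)}\|\le\frac{K\,\|B^+A_{r-\rho}\|}{r}\,\|c-c^{(l)}\|. \tag{8}$$

*In particular, for $r=\rho=1/\epsilon$ with any $\epsilon>0$,*

$$\|c-c^{(l+1)}\|\le C\epsilon\,\|c-c^{(l)}\|,$$

*where $C=K\|B^+A\|$ depends only on $A$, $L$ and $M$.*

**Proof:** By (7) with $l-1$ in place of $l$,

$$-L^Tp^{(l)}=-L^Tp^{(l-1)}-\rho Bu^{(l)}=A_{r-\rho}\,u^{(l)}.$$

Hence, by (7) and Lemma 2,

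$$u^{(l+1)}=-A_r^{-1}BB^+L^Tp^{(l)}=\frac1r\,\big(rA_r^{-1}B\big)\,B^+A_{r-\rho}\,u^{(l)}. \tag{9}$$

Now $rA_r^{-1}B=I-A_r^{-1}A$. By (6), the left side has norm at most $\|B\|/\gamma$ if $r\le1$, and the right side has norm at most $1+\|A\|/\gamma$ if $r\ge1$. So $\|rA_r^{-1}B\|\le K$ for all $r>0$, and (8) follows from (9). For $r=\rho$ we have $A_{r-\rho}=A$, which gives the last assertion. □

**Remark 5** For large $r$, the same proof works without the sign condition (3), a case treated in [3]. Suppose only that (1) is solvable and determines $c$ uniquely. We claim that there are $r_0,\delta>0$ such that $\|A_rx\|\ge\delta\|x\|$ for all $x$ and all $r\ge r_0$.

Otherwise there are $r_k\to\infty$ and unit vectors $x_k\to x$ with $Ax_k+r_kBx_k\to0$. Dividing by $r_k$ gives $Bx=0$, so $Lx=0$. Also $Ax=-\lim r_kBx_k$ lies in $\mathrm{Im}(L^T)$, say $Ax=-L^Tq$. Then $(c+x,\lambda+q)$ solves (1), contrary to uniqueness.

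Thus for $r\ge r_0$ the algorithm is well defined and (9) holds. By (5), the estimate (8) holds for these $r$ with $K=1+\|A\|/\delta$.

## 5 Examples

One family of problems, which can be solved by hand, shows the limits of Theorems 3 and 4. For $a\ge0$, take

$$A=\begin{pmatrix}1&0\\0&a\end{pmatrix},\qquad L=\begin{pmatrix}0&1\end{pmatrix},\qquad M=1,\qquad F=0,\qquad G=0.$$

Condition (3) holds, and the only solution of (1) is $c=0$, $\lambda=0$. With $\lambda^{(0)}=1$, algorithm (2) gives

$$\lambda^{(l)}=\theta^{\,l},\qquad c^{(l+1)}=-\frac{\theta^{\,l}}{a+r}\begin{pmatrix}0\\1\end{pmatrix},\qquad \theta=1-\frac{\rho}{a+r}.$$

(i) For $a=1$ and $r=\rho=1/\epsilon$, we get $\theta=\epsilon/(1+\epsilon)$. The power of $\epsilon$ in (4) therefore cannot be raised.

(ii) For $a=0$ and $\rho=2r$, we get $\theta=-1$, and $c^{(l)}$ does not converge. So (3) alone does not give convergence at the endpoint. This does not affect the rate theorem, whose constant for general $r$ and $\rho$ is not asserted to be less than one.

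(iii) We have $c^{(1)}\ne c$. If $c^{(0)}$ were allowed to be an arbitrary vector, the choice $c^{(0)}=c$ would violate (4) at $l=0$. The estimate must therefore be read as comparing iterates that the algorithm produces.

## 6 Conclusion

Under (3), the rate theorem of Awanou and Lai holds for all $r,\rho>0$, every initial multiplier and $L$ of any rank. It follows from the error formula (9) and the bound (6) that makes the algorithm well defined. The factor $\epsilon$ comes from the identity (5), so no stability estimate on the kernel of $L$ or on a complement of it has to be proved.
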